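# Checking Validity on Small Teams in Modal Dependence Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The labeled tableau calculi of Sano and Virtema test a formula on a team of up to doubly exponential size. We ask how hard it is to test it only on the teams of at most $k$ worlds, for a fixed $k$. For $k=1$ the problem has the same complexity as validity: it is PSPACE-complete for modal logic with intuitionistic disjunction, and NEXPTIME-complete for modal dependence logic and its extended version. For every $k\ge 2$ these two problems become coNEXPTIME-complete and co2NEXPTIME-complete, respectively. Over transitive frames, again for $k\ge2$, they are EXPSPACE-complete and 2EXPSPACE-complete.

## 1 Introduction

One observation never violates a functional dependence, and two observations always suffice to exhibit a violation. Logics of dependence therefore evaluate formulas on sets of worlds, called *teams*. Väänänen's *modal dependence logic* (MDL) [19] adds to modal logic atoms $\mathrm{dep}(p_1,\dots,p_n,q)$, which say that $p_1,\dots,p_n$ determine $q$ within the team. In the *extended modal dependence logic* (EMDL) of Ebbing et al. [6], the arguments may be modal formulas. Both logics translate, at exponential cost, into modal logic with intuitionistic disjunction, which we denote by ML($\sqcup$).

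The standard decision problems for these logics are well understood. Satisfiability for MDL is NEXPTIME-complete [18], and so is validity for its propositional fragment [20]. Hannula [9] proved that validity for MDL and EMDL is NEXPTIME-complete, that entailment is $\mathrm{coNEXPTIME}^{\mathrm{NP}}$-complete, and that both problems are PSPACE-complete for ML($\sqcup$). Sano and Virtema [17] gave tableau calculi for all three logics. A tableau for $\varphi$ starts from a label $\{1,\dots,2^{\mathrm{vr}(\varphi)}\}$, which names the members of a hypothetical falsifying team. This number comes from a coherence bound of Hella et al. [11], and it can be doubly exponential in the length of $\varphi$.

In this paper we ask what happens when that label is replaced by $\{1,\dots,k\}$ for a constant $k$. The question then becomes whether $\varphi$ is *$k$-valid*, that is, true in all teams of at most $k$ worlds. One might expect this to be a cheap approximation of validity. We show that for MDL and every $k\geq 2$ it is exponentially harder than validity, already at modal depth two. Table 1 lists the results. Over transitive frames and for $k\ge 2$, the problem is EXPSPACE-complete for ML($\sqcup$) and 2EXPSPACE-complete for MDL and EMDL.

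| | $k=1$ | fixed $k\ge2$ | all teams [9, 20] |
|---|---|---|---|
| ML($\sqcup$) | PSPACE | coNEXPTIME | PSPACE |
| MDL, EMDL, modal depth $\le1$ | NEXPTIME | $\mathrm{coNEXPTIME}^{\mathrm{NP}}$ | NEXPTIME |
| MDL, EMDL | NEXPTIME | co2NEXPTIME | NEXPTIME |

**Table 1.** Complexity of $k$-validity over all frames. All entries are completeness results.

The closest earlier work concerns bounded versions of first-order inquisitive logic. These were axiomatized by Ciardelli and Grilletti [5], and Litak and Sano [14] gave calculi for them with root label $\{1,\dots,k\}$. There the bound applies to the whole set of worlds. Here it applies only to the initial team, and $\Box$ may lead to a large one. Barlag et al. [1] study a different problem about small teams, namely whether a first-order or propositional formula is $k$-coherent in the sense of Kontinen [12]. We know of no earlier work on the complexity of $k$-validity in the modal case.

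Our reductions borrow three ideas. Disjunctions of dependence atoms quantify over Boolean functions, as in [9, 20]. Sets of successors encode exponentially long numbers, as in Lück's work on team logic with Boolean negation [15]. Finally, the two worlds of a team are checked against each other, much like the provers of a two-prover protocol [8].

Section 2 fixes notation. Section 3 gives the upper bounds and settles the case $k=1$. Section 4 proves the lower bounds for $k\ge2$, and Section 5 treats transitive frames.

## 2 Preliminaries

### 2.1 Modal logics with team semantics

Formulas of ML are built from literals with $\wedge,\vee,\Diamond,\Box$. For ML-formulas we use $\neg,\to,\leftrightarrow,\top,\bot$ as abbreviations of formulas in negation normal form. The logic ML($\sqcup$) adds a binary connective $\sqcup$. The logic EMDL instead adds the atoms $\mathrm{dep}(\chi_1,\dots,\chi_n,\psi)$ of *arity* $n\ge0$, whose arguments are in ML. In MDL the arguments are proposition symbols. Modal depth counts the modalities inside atoms as well.

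Let $T\subseteq W$ be a team of a Kripke model $(W,R,V)$, and let $R[T]$ be the set of successors of members of $T$. A literal holds in $T$ if it is true at every member of $T$, and $\wedge$ is classical. Moreover:

- $T\models\varphi\vee\psi$ iff $T=T_1\cup T_2$ for some $T_1\models\varphi$ and $T_2\models\psi$.
- $T\models\varphi\sqcup\psi$ iff $T\models\varphi$ or $T\models\psi$.
- $T\models\Diamond\varphi$ iff $T'\models\varphi$ for some $T'\subseteq R[T]$ that contains a successor of each member of $T$.
- $T\models\Box\varphi$ iff $R[T]\models\varphi$.
- $T\models\mathrm{dep}(\vec\chi,\psi)$ iff any two members of $T$ that agree on $\vec\chi$ agree on $\psi$.

The empty team satisfies every formula. Satisfaction passes to subteams and is invariant under disjoint unions of models. We write $w\models\varphi$ for $\{w\}\models\varphi$, which on ML is the usual Kripke semantics. At a single world both disjunctions are classical, and $w\models\Diamond\varphi$ iff some successor of $w$ satisfies $\varphi$. We also use the equivalence [19]

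$$\mathrm{dep}(\vec p,q)\equiv\bigvee_{\vec a\in\{0,1\}^n}\big(\vec p=\vec a\wedge(q\sqcup\neg q)\big).\tag{1}$$

### 2.2 Resolutions

Put $\chi^1=\chi$ and $\chi^0=\neg\chi$. For $f\colon\{0,1\}^n\to\{0,1\}$, the *equation* $\psi=f(\vec\chi)$ is the ML-formula

$$\bigwedge_{\vec a\in\{0,1\}^n}\big(\chi_1^{1-a_1}\vee\dots\vee\chi_n^{1-a_n}\vee\psi^{f(\vec a)}\big).$$

Its negation is equivalent to the equation for $1-f$.

**Definition 1.** A *resolution* of $\varphi$ is an ML-formula obtained by replacing each occurrence of a $\sqcup$-disjunction by one of its sides, and each occurrence of an atom $\mathrm{dep}(\vec\chi,\psi)$ by an equation $\psi=f(\vec\chi)$. The choices for different occurrences are independent.

Let $\mathrm{vr}(\varphi)$ be the number of occurrences of $\sqcup$, plus $2^n$ for each occurrence of an atom of arity $n$. Then $\varphi$ has at most $2^{\mathrm{vr}(\varphi)}$ resolutions.

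**Proposition 1 ([9, 17, 18]).** *$T\models\varphi$ iff some resolution of $\varphi$ is true at every world of $T$.*

We need two standard facts about ML [2, 13]. A satisfiable formula of length $L$ and modal depth $d$ is true at the root of a tree of height at most $d$ and out-degree at most $L$. Satisfiability over transitive frames, and over preorders, is in PSPACE.

### 2.3 Hard problems

All reductions are polynomial-time many-one reductions. Consider sentences

$$\exists f_1\dots f_a\ \forall g_1\dots g_b\ \exists\vec p\ \ \theta\big(\vec p,\,f_1(\vec p_1),\dots,f_a(\vec p_a),\,g_1(\vec p\,'_1),\dots,g_b(\vec p\,'_b)\big).\tag{2}$$

Here $\theta$ is propositional, the $f_i$ and $g_j$ range over Boolean functions, and the $\vec p_i$ and $\vec p\,'_j$ are subtuples of the nonempty tuple $\vec p$.

**Proposition 2 ([10, 16]).** *Truth of sentences (2) is $\mathrm{NEXPTIME}^{\mathrm{NP}}$-hard. It is NEXPTIME-hard when all $g_j$ are nullary.*

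The first problem is the complement of truth for the $\Pi_2$ alternating dependency quantified Boolean formulas of [10]. The second contains the problem DQBF of [16], since $\forall\vec p\,\theta$ is equivalent to $\forall\vec g\,\exists\vec p\,(\vec p=\vec g\wedge\theta)$.

A *domino system* consists of a finite set of tiles $D=D_0\cup D_1$, a set $D_*\subseteq D$, and relations $\mathit{Hor},\mathit{Ver}\subseteq D^2$. We assume that $D_0,D_1,D_*$ are nonempty. Write $[M]=\{0,\dots,M-1\}$. An *$M$-tiling* is a map $\tau\colon[M]^2\to D$ with $\tau(0,0)\in D_*$ such that, wherever defined,

$$(\tau(x,y),\tau(x+1,y))\in\mathit{Hor}\quad\text{and}\quad(\tau(x,y),\tau(x,y+1))\in\mathit{Ver}.$$

The *$M$-game* has rounds $y=0,\dots,M-1$. In round $y$, Adam announces a bit $b$ and Eve fills row $y$ with tiles from $D_b$. Eve wins if the outcome is an $M$-tiling.

**Proposition 3 (cf. [3, 4, 7]).** *Let the input be a domino system and a number $n\geq1$, and let $M=2^{2^n}$.*

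1. *With $n$ in unary, the existence of an $M$-tiling is 2NEXPTIME-hard.*
2. *Whether Eve has a winning strategy in the $M$-game is 2EXPSPACE-hard with $n$ in unary, and EXPSPACE-hard with $2^n$ in unary.*

Both parts come from the usual simulation of a Turing machine that halts in fewer than $M-1$ steps. The corner tile forces row $0$ to spell the input, and each further row describes one step. Accepting configurations repeat, and rejecting ones admit no next row. For part 2 the machine is alternating. Each tile also carries a bit, which $\mathit{Hor}$ keeps constant along a row, and $D_b$ consists of the tiles with bit $b$. In a universal state this bit selects the transition. Alternating exponential and doubly exponential time equal EXPSPACE and 2EXPSPACE [3].

## 3 Validity on teams of bounded size

**Definition 2.** A formula is *$k$-valid* over a class of frames if it holds in every team of at most $k$ worlds, in every model on a frame of the class. When no class is mentioned, we mean the class of all frames.

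The soundness and completeness arguments of [17] use the size of the root label only to name the members of a falsifying team. So, with the clash between $p$ and $\neg p$ read on singleton labels, the same rules close a tableau for $\{1,\dots,k\}:\varphi$ exactly when $\varphi$ is $k$-valid. Our proofs are semantic and do not use this observation.

### 3.1 Upper bounds

**Proposition 4.** *Let $\mathcal C$ be a class of frames closed under disjoint unions. A formula is not $k$-valid over $\mathcal C$ iff its resolutions can be covered by sets $S_1,\dots,S_k$ such that each formula $\bigwedge_{\alpha\in S_i}\neg\alpha$ is satisfiable over $\mathcal C$.*

*Proof.* If $\{w_1,\dots,w_k\}$ falsifies the formula, let $S_i$ be the set of resolutions false at $w_i$. These sets form a cover by Proposition 1. Conversely, take the disjoint union of pointed models of the $k$ conjunctions. Their distinguished points form a falsifying team. ∎

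Thus $k$-validity is a colouring problem: the resolutions must be given $k$ colours so that no colour class has a valid disjunction. With one colour there is nothing to choose. With unboundedly many colours each resolution can have its own, so a formula is valid iff one of its resolutions is. For the values in between, we shall see that the search for a colouring is hard.

**Theorem 1 (Upper bounds).** *Fix $k\ge1$.*

1. *$k$-validity is in coNEXPTIME for ML($\sqcup$) and in co2NEXPTIME for EMDL.*
2. *For EMDL-formulas of modal depth at most one, it is in $\mathrm{coNEXPTIME}^{\mathrm{NP}}$.*
3. *Over transitive frames and over preorders, it is in EXPSPACE for ML($\sqcup$) and in 2EXPSPACE for EMDL.*

*Proof.* Let the input have length $\ell$. The conjunctions in Proposition 4 have modal depth at most $\ell$. Their length $L$ is $2^{O(\ell)}$ for ML($\sqcup$) and $2^{2^{O(\ell)}}$ for EMDL. For part 1, refute $k$-validity by guessing the cover and $k$ models of size at most $(L+1)^\ell$. For part 3, run through all covers and test satisfiability in space polynomial in $L$.

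In part 2, the truth of a resolution at a world depends only on its valuation and on the set of valuations of its successors. To refute $k$-validity, guess these data for $k$ worlds. Then choose a resolution universally, and check that it fails at one of the worlds. This takes exponential time and one alternation, so the complement of the problem is in $\mathrm{NEXPTIME}^{\mathrm{NP}}$ (see [9]). ∎

The next example shows that the root label of [17] cannot in general be shortened by even one element, and that a single falsifying world may need doubly exponentially many successors.

**Proposition 5.** *For each $n\ge1$ there is an invalid MDL-formula $\varphi_n$ with $O(n^2)$ symbols whose smallest falsifying team has exactly $2^{\mathrm{vr}(\varphi_n)}=2^{2^n}$ worlds. Consequently, every world that falsifies $\Box\varphi_n$ has at least that many successors.*

*Proof.* Let

$$\mathrm{tree}_n=\bigwedge_{i=1}^n\Box^{i-1}\big(\Diamond\Box^{n-i}p_i\wedge\Diamond\Box^{n-i}\neg p_i\big),\qquad\varphi_n=\neg\mathrm{tree}_n\vee\Diamond^n\mathrm{dep}(\vec p,q).$$

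A world falsifies the resolution for $f$ iff it satisfies $\mathrm{tree}_n$ and $q\ne f(\vec p)$ holds at all worlds reachable in $n$ steps. By $\mathrm{tree}_n$, every value of $\vec p$ occurs at such a world. Hence a world falsifies at most one resolution. Each resolution is falsified at the root of a suitable binary tree. Now apply Proposition 4. ∎

### 3.2 Singleton teams

**Theorem 2 (One world).** *1-validity is PSPACE-complete for ML($\sqcup$). It is NEXPTIME-complete for MDL and EMDL, already at modal depth one.*

*Proof.* Every team is the set of successors of a newly added root. So $\varphi$ is valid iff $\Box\varphi$ is 1-valid. The lower bounds follow from those for ML [13] and for propositional dependence logic [20].

For the upper bounds we adapt the algorithms of [9, 13], choosing a resolution only when a box is opened. Call a finite set $\Gamma$ of formulas *exhaustive* if every world of every model satisfies some member of $\Gamma$. We treat equations as units. The following facts are immediate.

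1. $\Gamma\cup\{\varphi\vee\psi\}$ is exhaustive iff $\Gamma\cup\{\varphi,\psi\}$ is, and likewise for $\sqcup$.
2. $\Gamma\cup\{\varphi\wedge\psi\}$ is exhaustive iff both $\Gamma\cup\{\varphi\}$ and $\Gamma\cup\{\psi\}$ are.
3. A set that contains a dependence atom is exhaustive.
4. $\Gamma\cup\{\psi=f(\vec\chi)\}$ is exhaustive iff $\Gamma\cup\{\chi_1^{1-a_1},\dots,\chi_n^{1-a_n},\psi^{f(\vec a)}\}$ is exhaustive for every $\vec a$.

If none of these applies, then $\Gamma=\Lambda\cup\{\Diamond\varphi\mid\varphi\in\Delta\}\cup\{\Box\theta\mid\theta\in\Theta\}$ for a set $\Lambda$ of literals.

*Claim.* Such a $\Gamma$ is exhaustive iff $\Lambda$ contains complementary literals, or $\Delta\cup\{\alpha\}$ is exhaustive for some resolution $\alpha$ of some $\theta\in\Theta$.

Suppose that $\Delta\cup\{\alpha\}$ is exhaustive and that $w$ satisfies no $\Diamond\varphi$ with $\varphi\in\Delta$. Then all successors of $w$ satisfy $\alpha$, so $w\models\Box\theta$. Conversely, suppose that the condition fails. For each resolution $\alpha$ of each $\theta\in\Theta$, take a pointed model that falsifies every member of $\Delta\cup\{\alpha\}$. Make their points the successors of a new root that falsifies every literal in $\Lambda$. The root falsifies each $\Diamond\varphi$, and by Proposition 1 it falsifies each $\Box\theta$. This proves the claim.

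Let the *weight* of a formula be its number of symbols, not counting negations and punctuation. An equation has the weight of the atom it came from. Each step above lowers the total weight of the set. So for an input of length $\ell$, every sequence of steps has length at most $\ell$. For ML($\sqcup$) this is an alternating polynomial-time algorithm. For EMDL, a successful derivation is a tree of height at most $\ell$ and branching at most $2^\ell$, whose nodes have size $2^{O(\ell)}$. It can be guessed and checked in exponential time. ∎

## 4 Lower bounds for two or more worlds

### 4.1 Checking two worlds against each other

The first lemma lets us impose separate conditions on two worlds, together with one condition that links them. It does not use $\sqcup$, which MDL lacks.

**Lemma 1.** *Let $A,U_1,U_2$ be formulas, and let $\alpha_1,\alpha_2$ be ML-formulas, each equivalent to a resolution of $A$. Put*

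$$\Phi=A\vee\big((\neg\alpha_1\vee U_1)\wedge(\neg\alpha_2\vee U_2)\big).$$

*A team of at most two worlds falsifies $\Phi$ iff it has the form $\{u_1,u_2\}$, where*

- *(i) $u_i\models\alpha_i$ and $u_i\not\models U_i$ for $i=1,2$, and*
- *(ii) no resolution of $A$ is true at both $u_1$ and $u_2$.*

*Proof.* Write $\Phi=A\vee U$. A world falsifies $U$ iff, for some $i$, it satisfies $\alpha_i$ and falsifies $U_i$. If (i) and (ii) hold, then no nonempty subteam satisfies $U$ and the whole team falsifies $A$. Hence the team falsifies $\Phi$.

Conversely, let $T=\{u,v\}$ falsify $\Phi$, where possibly $u=v$. Then $T$ falsifies both $A$ and $U$. Suppose that $u\models U$. If $v$ satisfies $\alpha_1$ or $\alpha_2$, then $v\models A$, and the split into $\{v\}$ and $\{u\}$ gives $T\models\Phi$. Otherwise $v$ satisfies every resolution of $U$, so $T\models U$ by Proposition 1. Both cases are impossible. Thus $u\not\models U$, and symmetrically $v\not\models U$. The two worlds cannot have the same index $i$, because then $\alpha_i$ would hold throughout $T$ and give $T\models A$. ∎

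The second lemma reduces all our lower bounds to the case $k=2$.

**Lemma 2.** *Let $m$ be a proposition symbol that does not occur in $\varphi$. Over a class of frames closed under disjoint unions, $\varphi$ is $k$-valid iff $\mathrm{dep}(m)\vee(\neg m\wedge\varphi)$ is $(k+1)$-valid.*

*Proof.* Up to equivalence, the resolutions of the new formula are $\neg m$ and the formulas $m\vee\alpha$, for $\alpha$ a resolution of $\varphi$. So a team falsifies it iff the team contains an $m$-world and its $\neg m$-worlds together falsify $\varphi$. This gives one direction. For the other, take a team that falsifies $\varphi$, make $m$ false in its model, and add one $m$-world from a disjoint model. ∎

This transformation preserves modal depth. It is also available in ML($\sqcup$), since $\mathrm{dep}(m)\equiv m\sqcup\neg m$.

### 4.2 Modal depth one

**Theorem 3 (Depth one).** *Fix $k\ge2$. For ML($\sqcup$), $k$-validity is coNEXPTIME-complete, already at modal depth one. For the MDL- and EMDL-formulas of modal depth at most one, it is $\mathrm{coNEXPTIME}^{\mathrm{NP}}$-complete.*

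*Proof.* The upper bounds are in Theorem 1. Given a sentence (2), take new symbols $q_1,\dots,q_a$, $r_1,\dots,r_b$ and $s$. Let $\vec v=(s,\vec p,\vec q)$, and let $\vec c$ and $\vec c\,'$ be two fresh copies of $\vec v$.

A *vertex* is an assignment to $\vec v$. It is *proper* if it makes $s$ false. Two vertices *clash* if both are proper and, for some $i$, they agree on $\vec p_i$ and differ on $q_i$. This is expressed by a propositional formula $\mathrm{clash}(\vec c,\vec c\,')$ of polynomial length. Fix distinct improper vertices $z_1,z_2$, and form $\Phi$ as in Lemma 1 from

$$\begin{aligned}
A&=\Diamond\bigwedge_{v\in\vec v}\mathrm{dep}(v),\qquad\alpha_i=\Diamond(\vec v=z_i),\\
U_1&=\Box\Big(s\vee\neg\theta(\vec p,\vec q,\vec r)\vee\bigvee_{j}\mathrm{dep}(\vec p\,'_j,r_j)\Big),\\
U_2&=\Box\Big(\big(\mathrm{clash}(\vec c,\vec c\,')\wedge\vec v\ne\vec c\wedge\vec v\ne\vec c\,'\big)\vee\bigvee_{c\in\vec c\,\vec c\,'}\mathrm{dep}(c)\Big).
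\end{aligned}$$

Let $Z(u)$ be the set of vertices realized at successors of $u$. Condition (ii) says that $Z(u_1)\cap Z(u_2)=\emptyset$. By Proposition 1:

- $u\not\models U_1$ iff, for all $g_1,\dots,g_b$, some successor of $u$ satisfies $\neg s$, $\theta$, and all equations $r_j=g_j(\vec p\,'_j)$.
- $u\not\models U_2$ iff, for all vertices $e,e'$, some successor of $u$ has $\vec c=e$ and $\vec c\,'=e'$, and realizes $e$ or $e'$ in case these clash.

Suppose that $u_1,u_2$ satisfy (i) and (ii). Then $Z(u_2)$ meets every clashing pair, so $Z(u_1)$ contains no such pair. Hence there are functions $f_i$ such that $q_i=f_i(\vec p_i)$ holds in all proper vertices of $Z(u_1)$. Since $u_1\not\models U_1$, these functions witness (2).

Conversely, let $f_1,\dots,f_a$ witness (2). Let $Z$ consist of $z_1$ and the proper vertices that satisfy all equations $q_i=f_i(\vec p_i)$. Take one world for each assignment to all our symbols. Make it a successor of $u_1$ if its vertex is in $Z$, and of $u_2$ otherwise. Then (ii) holds, $u_i\models\alpha_i$, and $u_1\not\models U_1$. Also $u_2\not\models U_2$: every clashing pair has a member outside $Z$, and for the other pairs we use $z_2$.

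Thus (2) is true iff $\Phi$ is not 2-valid. If all $g_j$ are nullary, then all atoms of $\Phi$ have arity zero, and (1) turns $\Phi$ into an ML($\sqcup$)-formula with a linear increase in length. Proposition 2 and Lemma 2 finish the proof. ∎

### 4.3 Modal depth two

Fix a domino system and $n\geq1$, and let $M=2^{2^n}$. We set up a coding that is used again in Section 5.

We read the tuples $\vec p=p_1,\dots,p_n$ and $\vec c=c_1,\dots,c_n$ as numbers in $[2^n]$, called *positions*. A number $x\in[M]$ is identified with the Boolean function that maps a position to the binary digit of $x$ at that position. Position $0$ is the least significant.

Let $E$ be the set of all assignments to a tuple $\vec t$ of further symbols. We take $\vec t$ just long enough to regard the tiles and five more objects $\mathsf{on},\mathsf{off},\mathsf N,\mathsf B_0,\mathsf B_1$ as distinct members of $E$.

An *address* is a triple $\omega=(x,y,d)\in\Omega=[M]^2\times E$. We write $\mathsf{on}$ and $\mathsf{off}$ also for the addresses $(0,0,\mathsf{on})$ and $(0,0,\mathsf{off})$. A *parameter* is a triple $\iota=(X,Y,P)\in[M]^2\times[2^n]$. With new symbols $q_1,q_2,r_1,r_2$, define the exponentially long ML-formulas

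$$\begin{aligned}
\delta_\omega&=\Box\big(q_1=x(\vec p)\wedge q_2=y(\vec p)\big)\wedge\vec t=d,\\
\kappa_\iota&=\Box\big(r_1=X(\vec p)\wedge r_2=Y(\vec p)\wedge\vec c=P\big),
\end{aligned}$$

and the short MDL-formulas

$$\begin{aligned}
\delta&=\Box\big(\mathrm{dep}(\vec p,q_1)\wedge\mathrm{dep}(\vec p,q_2)\big)\wedge\textstyle\bigwedge_i\mathrm{dep}(t_i),\\
\bar\delta&=\Diamond\big(\mathrm{dep}(\vec p,q_1)\vee\mathrm{dep}(\vec p,q_2)\big)\vee\textstyle\bigvee_i\mathrm{dep}(t_i),\\
\bar\kappa&=\Diamond\big(\mathrm{dep}(\vec p,r_1)\vee\mathrm{dep}(\vec p,r_2)\vee\textstyle\bigvee_i\mathrm{dep}(c_i)\big).
\end{aligned}$$

Up to equivalence, the resolutions of $\delta$, $\bar\delta$ and $\bar\kappa$ are exactly the formulas $\delta_\omega$, $\neg\delta_\omega$ and $\neg\kappa_\iota$, respectively.

Given $\iota=(X,Y,P)$, define two numbers $X^-$ and $X^+$ that agree with $X$ above position $P$. The number $X^-$ has $0$ at $P$ and $1$ at all lower positions. The number $X^+$ has $1$ at $P$ and $0$ at all lower positions. Then $X^+=X^-+1$, and every pair of consecutive numbers in $[M]$ arises in this way. Define $Y^-$ and $Y^+$ likewise.

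A *term* is an expression $a=(\xi,\eta,d)$ with $\xi\in\{0,X,X^-,X^+\}$, $\eta\in\{0,Y,Y^-,Y^+\}$ and $d\in E$. Under a parameter $\iota$ it denotes an address $a(\iota)$. An *instance* of a set or tuple of terms is obtained by evaluating all its members under one parameter. Put

$$\widehat0=\bot,\quad\widehat X=r_1,\quad\widehat{X^-}=(\vec p<\vec c)\vee(\vec p>\vec c\wedge r_1),\quad\widehat{X^+}=(\vec p=\vec c)\vee(\vec p>\vec c\wedge r_1),$$

and similarly for $Y$ with $r_2$. For a term $a=(\xi,\eta,d)$ let

$$\hat\delta_a=\Box\big((q_1\leftrightarrow\widehat\xi\,)\wedge(q_2\leftrightarrow\widehat\eta\,)\big)\wedge\vec t=d.$$

This ML-formula has polynomial length, and by construction

$$\kappa_\iota\to(\hat\delta_a\leftrightarrow\delta_{a(\iota)})\quad\text{is valid.}\tag{3}$$

For $a=(0,0,d)$, the formulas $\hat\delta_a$ and $\delta_a$ are equivalent outright.

For $\omega=(x,y,d)$ and $\iota=(X,Y,P)$, the *code tree* $C(\omega,\iota)$ has a root and $2^n$ leaves. The tuple $\vec p$ takes each value at one leaf, and the value $0$ at the root. At every node we set $q_1=x(\vec p)$, $q_2=y(\vec p)$, $\vec t=d$, $r_1=X(\vec p)$, $r_2=Y(\vec p)$ and $\vec c=P$. The root satisfies $\kappa_\iota$, and it satisfies $\delta_{\omega'}$ iff $\omega'=\omega$. This remains true if loops are added.

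**Theorem 4 (Depth two).** *Fix $k\ge2$. For MDL and EMDL, $k$-validity is co2NEXPTIME-complete, already at modal depth two.*

*Proof.* The upper bound is in Theorem 1. Let $\mathcal S_1$ consist of the two sets of terms

$$\{(X,Y,d)\mid d\in D\}\quad\text{and}\quad\{(0,0,d)\mid d\in D_*\}.$$

Let $\mathcal S_2$ consist of the sets

$$\begin{aligned}
&\{(X^-,Y,d),(X^+,Y,d')\}&&\text{for }(d,d')\in D^2\setminus\mathit{Hor},\\
&\{(X,Y^-,d),(X,Y^+,d')\}&&\text{for }(d,d')\in D^2\setminus\mathit{Ver}.
\end{aligned}$$

The instances of members of $\mathcal S_2$ are exactly the pairs of addresses that put incompatible tiles on adjacent cells. We call them *mismatches*. Form $\Phi$ as in Lemma 1 from

$$A=\Diamond\delta,\quad\alpha_1=\Diamond\hat\delta_{\mathsf{on}},\quad\alpha_2=\Diamond\hat\delta_{\mathsf{off}},\quad U_i=\bigvee_{S\in\mathcal S_i}\Box\Big(\bar\kappa\vee\bigwedge_{a\in S}\neg\hat\delta_a\Big).$$

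This MDL-formula has modal depth two and is computable in polynomial time. Put $Z(u)=\{\omega\mid u\models\Diamond\delta_\omega\}$. Condition (ii) says that $Z(u_1)\cap Z(u_2)=\emptyset$. By Proposition 1 and (3):

$(*)$ $u\not\models U_i$ iff, for every $S\in\mathcal S_i$ and every $\iota$, some successor of $u$ satisfies $\kappa_\iota\wedge\delta_{a(\iota)}$ for some $a\in S$.

Suppose that $u_1,u_2$ satisfy (i) and (ii). By $(*)$, the set $Z(u_i)$ meets every instance of every member of $\mathcal S_i$. This holds even if some successors satisfy several formulas $\delta_\omega$. So for each cell we can choose a tile $\tau(x,y)$ with $(x,y,\tau(x,y))\in Z(u_1)$, taking $\tau(0,0)\in D_*$. Every mismatch meets $Z(u_2)$, so none is contained in $Z(u_1)$. Hence $\tau$ is an $M$-tiling.

Conversely, let $\tau$ be an $M$-tiling. Put

$$Z_1=\{\mathsf{on}\}\cup\{(x,y,\tau(x,y))\mid x,y\in[M]\},\qquad Z_2=\Omega\setminus Z_1.$$

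Let the successors of $u_i$ be the roots of the trees $C(\omega,\iota)$, for all $\omega\in Z_i$ and all $\iota$. Then $Z(u_i)=Z_i$, which gives (ii) and $u_i\models\alpha_i$. The set $Z_i$ meets every instance of every member of $\mathcal S_i$, so $u_i\not\models U_i$ by $(*)$.

Thus an $M$-tiling exists iff $\Phi$ is not 2-valid. Apply Proposition 3 and Lemma 2. ∎

Valid and 1-valid MDL-formulas have certificates of exponential length, by [9] and Theorem 2. For fixed $k\ge2$, no calculus can achieve this.

**Corollary 1.** *For each $k\ge2$ there is an $\varepsilon>0$ with the following property. In every sound and complete calculus for the $k$-valid MDL-formulas whose proofs can be checked in polynomial time, infinitely many provable formulas $\varphi$ have no proof shorter than $2^{2^{|\varphi|^\varepsilon}}$.*

*Proof.* Let $L$ be the set of (possibly padded) codes $z$ of nondeterministic machines that do not accept $z$ within $2^{2^{|z|}}$ steps. This set is in co2NEXPTIME. By Theorem 4 it reduces to $k$-validity, with outputs of length at most $|z|^c$ for some $c$ and all long $z$. Suppose that the statement fails for $\varepsilon=1/(2c)$. By guessing a proof, some nondeterministic machine then accepts $L$ in time $2^{O(2^{\sqrt{|z|}})}$. It accepts a sufficiently padded code of itself iff it does not, a contradiction. ∎

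## 5 Transitive frames

Over transitive frames and over preorders, ordinary validity is in PSPACE for ML($\sqcup$) and in EXPSPACE for EMDL, since the resolutions can be tested one at a time. Two-element teams are again exponentially harder.

The two worlds now have different roles. A resolution fills the occurrences of $\delta$ independently, so a formula cannot directly refer to the same address twice. We use the second world to list the combinations of addresses that we want to forbid. Condition (ii) of Lemma 1 then forbids them everywhere above the first world.

**Theorem 5 (Transitive frames).** *Fix $k\ge2$. Over transitive frames, and also over preorders, $k$-validity is EXPSPACE-complete for ML($\sqcup$) and 2EXPSPACE-complete for MDL and EMDL.*

*Proof.* The upper bounds are in Theorem 1. We reduce from the $M$-game, using the coding of Section 4.3.

Let $h=|D|$. Take a new symbol $s$ and new *markers* $m_1,\dots,m_{h+4}$, and put $Q^j_\omega=\Diamond(m_j\wedge\delta_\omega)$. For $\vec\omega\in\Omega^{h+4}$ define

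$$\gamma_{\vec\omega}=s\wedge\bigwedge_{j\le h}Q^j_{\omega_j}\wedge\neg Q^{h+1}_{\omega_{h+1}}\wedge\neg Q^{h+2}_{\omega_{h+2}}\wedge\neg\Diamond\big(s\wedge\neg Q^{h+3}_{\omega_{h+3}}\wedge Q^{h+4}_{\omega_{h+4}}\big).$$

Push the negations down to the formulas $\delta_{\omega_j}$. Replace each positive occurrence by $\delta$ and each negated occurrence by $\bar\delta$. The result is an MDL-formula $\gamma$ whose resolutions are, up to equivalence, exactly the formulas $\gamma_{\vec\omega}$.

For a tuple $\vec a$ of $h+4$ terms, let $\hat\gamma_{\vec a}$ be $\gamma_{\vec\omega}$ with $\hat\delta_{a_j}$ in place of $\delta_{\omega_j}$. In a transitive model, the boxed formula $\kappa_\iota$ passes from a world to its successors. So (3) shows that

$$\kappa_\iota\to(\hat\gamma_{\vec a}\leftrightarrow\gamma_{\vec a(\iota)})\quad\text{is valid over transitive frames.}\tag{4}$$

For a set $S$ of at most $h$ terms, let $\langle S;\,a,a';\,e,e'\rangle$ be the tuple that lists $S$, padded to length $h$ with $\mathsf{on}$, followed by $a,a',e,e'$. Let $\mathcal R$ consist of the following tuples, where $b\in\{0,1\}$:

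$$\begin{array}{ll}
\text{(R1)}&\langle\{(0,Y,\mathsf N)\};\ \mathsf{off},\mathsf{off};\ (0,Y,\mathsf B_b),\mathsf{on}\rangle,\\
&\langle\{(0,Y^-,\mathsf N)\};\ \mathsf{off},\mathsf{off};\ (0,Y^-,\mathsf B_b),(0,Y^+,\mathsf N)\rangle,\\[2pt]
\text{(R2)}&\langle\{(X,Y,d)\mid d\in D_b\};\ (0,Y,\mathsf B_b),\mathsf{off};\ \mathsf{on},\mathsf{on}\rangle,\\[2pt]
\text{(R3)}&\langle\emptyset;\ a,a';\ \mathsf{on},\mathsf{on}\rangle\quad\text{for }\{a,a'\}\in\mathcal S_2,\\
&\langle\emptyset;\ (0,0,d),\mathsf{off};\ \mathsf{on},\mathsf{on}\rangle\quad\text{for }d\in D\setminus D_*.
\end{array}$$

Let $\rho\subseteq\Omega^{h+4}$ be the set of their instances. Put

$$\vec z_1=\langle\{(0,0,\mathsf N)\};\ \mathsf{off},\mathsf{off};\ \mathsf{on},\mathsf{on}\rangle,\qquad\vec z_2=(\mathsf{off},\dots,\mathsf{off}).$$

Form $\Phi$ as in Lemma 1 from

$$\begin{aligned}
A&=\Diamond\gamma,\qquad\alpha_i=\Diamond\hat\gamma_{\vec z_i},\\
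U_1&=\neg\Box\Big(\bigwedge_j(m_j\leftrightarrow m_1)\wedge\Big(s\to\big(\Diamond(m_1\wedge\hat\delta_{\mathsf{on}})\wedge\neg\Diamond(m_1\wedge\hat\delta_{\mathsf{off}})\big)\Big)\Big),\\
U_2&=\bigvee_{\vec a\in\mathcal R}\Box(\bar\kappa\vee\neg\hat\gamma_{\vec a}).
\end{aligned}$$

This MDL-formula is computable in polynomial time.

Consider a world $u_1\not\models U_1$ of a transitive model. Call its successors that satisfy $s$ *states*. At a state, the truth of $Q^j_\omega$ does not depend on $j$. Call $\omega$ *visible* at the state if $Q^1_\omega$ holds there, and *deleted* otherwise. The address $\mathsf{on}$ is always visible and $\mathsf{off}$ is always deleted. By transitivity, a deleted address stays deleted at all later states.

*Claim 1.* Such a $u_1$ falsifies $\alpha_2$, and it satisfies $\alpha_1$ iff $(0,0,\mathsf N)$ is visible at some state. It falsifies $\Diamond\gamma_{\vec\omega}$ for all $\vec\omega\in\rho$ iff the following hold at every state, for all $x,y\in[M]$ and $b\in\{0,1\}$.

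1. If $(0,y,\mathsf N)$ is visible, then $(0,y,\mathsf B_b)$ is deleted at some accessible state. If $y<M-1$, that state can be chosen so that $(0,y+1,\mathsf N)$ is visible there.
2. If $(0,y,\mathsf B_b)$ is deleted, then so is $(x,y,d)$ for some $d\in D_b$.
3. No mismatch has both members deleted, and no $(0,0,d)$ with $d\in D\setminus D_*$ is deleted.

*Proof of Claim 1.* The formula $\gamma_{\vec\omega}$ holds at a state iff $\omega_1,\dots,\omega_h$ are visible, $\omega_{h+1}$ and $\omega_{h+2}$ are deleted, and no accessible state has $\omega_{h+3}$ deleted and $\omega_{h+4}$ visible. This gives the statements about $\alpha_1$ and $\alpha_2$. It also shows that the instances of (R1), (R2) and (R3) describe exactly the violations of 1, 2 and 3.

*Claim 2.* If $\Phi$ is not 2-valid over transitive frames, then Eve has a winning strategy.

*Proof of Claim 2.* Take $u_1,u_2$ as in Lemma 1. Since $u_2\not\models U_2$, Proposition 1 and (4) give $u_2\models\Diamond\gamma_{\vec\omega}$ for all $\vec\omega\in\rho$. By (ii), $u_1$ falsifies all these formulas, so conditions 1–3 hold.

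Eve starts at a state where $(0,0,\mathsf N)$ is visible. When Adam announces $b$ in round $y$, she moves to the state given by condition 1. On each cell $(x,y)$ she lays a tile $d\in D_b$ such that $(x,y,d)$ is deleted there, which is possible by condition 2. At the last state, the addresses of all her tiles are deleted. By condition 3 they form an $M$-tiling.

*Claim 3.* If Eve has a winning strategy, then $\Phi$ is not 2-valid over preorders.

*Proof of Claim 3.* We build two disjoint trees with roots $u_1$ and $u_2$, and take the reflexive transitive closure. The symbol $s$ and the markers are false wherever we do not make them true.

The first tree has a node $w_\beta$ satisfying $s$ for each bit string $\beta=\beta_0\beta_1\dots$ of length at most $M$. These nodes are ordered by extension, and the node of the empty string is the only child of $u_1$. Let $\mathrm{Del}(\beta)$ consist of $\mathsf{off}$ and, for each $y<|\beta|$, the following addresses:

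- $(0,y,\mathsf N)$ and $(0,y,\mathsf B_{\beta_y})$;
- the addresses $(x,y,d)$ such that Eve's strategy lays $d$ on $(x,y)$ when Adam plays $\beta$.

For each $\omega\notin\mathrm{Del}(\beta)$, attach to $w_\beta$ a code tree for $\omega$, with any parameter and with all markers true at its root. Since $\mathrm{Del}(\beta)$ grows with $\beta$, the formula $Q^j_\omega$ holds at $w_\beta$ iff $\omega\notin\mathrm{Del}(\beta)$. Hence $u_1\not\models U_1$ and $u_1\models\alpha_1$.

If $(0,y,\mathsf N)$ is visible at $w_\beta$, then $|\beta|\le y$. So any extension of $\beta$ of length $y+1$ that ends in $b$ verifies condition 1. Conditions 2 and 3 hold because the strategy is winning. By Claim 1,

$$u_1\not\models\Diamond\gamma_{\vec\omega}\quad\text{for all }\vec\omega\in\rho\cup\{\vec z_2\}.\tag{5}$$

For the second tree, we first build a tree $G(\vec\omega,\iota)$ for each $\vec\omega\in\Omega^{h+4}$ and each parameter $\iota$. A *$j$-code for $\omega$* is a copy of $C(\omega,\iota)$ with $m_j$ true at its root. Take a root $v$ with two children $v'$ and $v''$. These three nodes satisfy $s$ and the propositional formula under the box in $\kappa_\iota$. Attach:

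- to $v$, a $j$-code for $\omega_j$ for each $j\le h$, and $j$-codes for all $\omega\ne\omega_j$ for $j=h+1,h+2$;
- to $v'$, an $(h+3)$-code for $\omega_{h+3}$, and $(h+4)$-codes for all addresses;
- to $v''$, $(h+4)$-codes for all $\omega\ne\omega_{h+4}$.

Then $v\models\kappa_\iota$. Consider any $\vec\omega'\in\Omega^{h+4}$. The formula $\gamma_{\vec\omega'}$ fails at all nodes other than $v$, because $Q^1_{\omega'_1}$ fails at $v'$ and $v''$, and $s$ fails at the remaining nodes.

At $v$, the conjuncts before the last one hold iff $\omega'_j=\omega_j$ for all $j\le h+2$. The formula under the diamond in the last conjunct holds at $v'$ iff $\omega'_{h+3}\ne\omega_{h+3}$, and the same is true at $v$ itself. It holds at $v''$ iff $\omega'_{h+4}\ne\omega_{h+4}$. Therefore $v\models\gamma_{\vec\omega'}$ iff $\vec\omega'=\vec\omega$.

Now attach to $u_2$ the trees $G(\vec\omega,\iota)$ for all $\vec\omega\in\rho\cup\{\vec z_2\}$ and all $\iota$. Then $u_2\models\Diamond\gamma_{\vec\omega}$ iff $\vec\omega\in\rho\cup\{\vec z_2\}$. This gives $u_2\models\alpha_2$ and, together with (5), condition (ii). For every $\vec a\in\mathcal R$ and every $\iota$, the root of $G(\vec a(\iota),\iota)$ satisfies $\kappa_\iota\wedge\hat\gamma_{\vec a}$ by (4). Hence $u_2\not\models U_2$. By Lemma 1, $\{u_1,u_2\}$ falsifies $\Phi$, which proves Claim 3.

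Claims 2 and 3 show that, over either class of frames, $\Phi$ is not 2-valid iff Eve has a winning strategy. Space classes are closed under complement, so Proposition 3 and Lemma 2 give the lower bound for MDL and EMDL. All atoms of $\Phi$ have arity at most $n$. If $2^n$ is given in unary, then (1) translates $\Phi$ into ML($\sqcup$) in polynomial time. The same two results then give the lower bound for ML($\sqcup$). ∎

## 6 Conclusion

We determined the complexity of validity on teams of at most $k$ worlds for ML($\sqcup$), MDL and EMDL. Over all frames, the case $k=1$ has the same complexity as ordinary validity. For each fixed $k\ge2$, the problem is coNEXPTIME-complete for ML($\sqcup$) and co2NEXPTIME-complete for the two dependence logics. Over transitive frames these become EXPSPACE and 2EXPSPACE. We leave open the exact complexity of the case $k=1$ over transitive frames.
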